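\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{Exact Interpolation Using the Minimal Number of Shuffled Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Shuffled Linear Model (SLM) combines linear models by means of Gaussian weights with random centers and widths. To fit arbitrary outputs at $N$ inputs in $\R^n$ it needs at least $\lceil N/(n+1)\rceil$ local models. This number is shown to suffice, with probability one, whenever every affine subspace of dimension $d<n$ contains at most $\frac{d+1}{n+1}(N-C_n)$ inputs, where $C_n$ depends only on $n$. The same condition with $-n$ in place of $C_n$ is necessary. For completely arbitrary inputs, the required number of local models lies between $\rho$ and $\rho+n/2$, where $\rho$ is the largest density of the inputs on an affine subspace, and the term $n/2$ is optimal up to $O(\sqrt n)$. These results correct and strengthen the interpolation theorem of Bliek.
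\end{abstract}

\end{frontmatter}

\section{Introduction}

When the nonlinear parameters of a model are drawn at random, training reduces to linear regression, and the number of samples that can be fitted is the rank of a random matrix. For the Extreme Learning Machine (ELM) of Huang et al.~\cite{huang}, each hidden node accounts for one sample. Bliek~\cite{bliek} introduced the Shuffled Linear Model (SLM), in which each Gaussian node multiplies a linear model of the $n$ input variables. The main theorem of that paper asserts that $N/(n+1)$ local models fit $N$ samples as soon as the inputs affinely span $\R^n$.

That hypothesis is too weak. A linear model has only two degrees of freedom along a line, so two local models cannot fit arbitrary outputs at six points of the plane of which five are collinear. (The proof of \cite[Lemma~3]{bliek} deletes rows from a Kronecker product, and this can destroy full rank.) The question is therefore which inputs allow the count $N/(n+1)$, and how many local models the other inputs need. Grids, quantised measurements and categorical variables all produce inputs that are far from general position.

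Similar matrices occur elsewhere in the theory of neural networks. Fiat et al.~\cite{fiat} study linear units with random threshold gates. Madden and Thrampoulidis~\cite{madden} compute the rank of the Jacobian of a two-layer network for generic inputs, and Dugan et al.~\cite{dugan} use the matroid union theorem to find the rank of a gated layer for generic inputs. A result for generic inputs does not decide the rank for a prescribed input set.

The closest results for prescribed inputs come from algebraic geometry. If the inputs are lattice points and all Gaussians have one common width, then by Terracini's lemma the rank is the dimension of the cone over a secant variety of a toric variety. Draisma~\cite{draisma} gave tropical lower bounds for this dimension. For the lattice points of a polytope, Laface et al.~\cite{laface} showed that the rank is full for up to $(N-N')/(n+1)$ local models, where $N'$ is the largest number of the points on a hyperplane. Exact answers are known for special families, such as high multiples of a fixed embedding~\cite{ah} and Segre--Veronese varieties with all degrees at least three~\cite{abgo}. Taveira Blomenhofer and Casarotti~\cite{tbc} come within $n+1$ of the parameter count for varieties that are invariant under an irreducible group action. Mohammadi et al.~\cite{mst} study when the matroid union bound is attained, and show that it can fail.

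In this paper the exact count $\lceil N/(n+1)\rceil$ is proved for every real input set that satisfies the necessary counting condition with a margin independent of $N$. No general position, lattice structure or symmetry is assumed, and a hyperplane may carry a fraction of the inputs arbitrarily close to the limit $n/(n+1)$. The random widths of the SLM are essential, since the statement is false for a common width. For inputs that violate the condition, the number of local models is determined up to an additive term $n/2$, which is asymptotically optimal.

Section~\ref{sec:summary} recalls the SLM, and Section~\ref{sec:crit} defines the condition on the inputs. Section~\ref{sec:main} gives the lemmas, the theorems and an algorithm. Two interpretations follow in Section~\ref{sec:int}, and Section~\ref{sec:concl} concludes.

\section{SLM summary}\label{sec:summary}

Let $X=\{x_1,\dots,x_N\}\subset\R^n$ be a set of $N\ge1$ distinct inputs, with desired outputs $y_j^*\in\R^m$. A SLM with $h$ local models is a function
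\[
SLM(x)=\sum_{i=1}^h g_i(x)(\alpha_ix+\beta_i),\qquad g_i(x)=e^{-b_i\|x-a_i\|^2}.
\]
Throughout, the parameters $a_i\in\R^n$ and $b_i>0$, $i=1,\dots,h$, are drawn from a distribution that has a joint density. The parameters $\alpha_i,\beta_i$ minimise $E=\sum_j\|SLM(x_j)-y_j^*\|^2$. With $z_j^T=[x_j^T\ 1]$, this is a linear regression with matrix
\[
K=\begin{bmatrix}
g_1(x_1)z_1^T&\cdots&g_h(x_1)z_1^T\\
\vdots&&\vdots\\
g_1(x_N)z_N^T&\cdots&g_h(x_N)z_N^T
\end{bmatrix}_{N\times(n+1)h}.
\]
The error is zero for all desired outputs if and only if $\rank K=N$.

Put $\hat x=(x,\|x\|^2)$ and $e_\theta(x)=\exp\langle\theta,\hat x\rangle$ for $\theta\in\R^{n+1}$. Then $g_i$ is a positive multiple of $e_{\theta_i}$ with $\theta_i=(2b_ia_i,-b_i)$, and the $\theta_i$ again have a joint density. For a finite set $Y\subset\R^n$, let $U\subset\R^Y$ be the space of affine functions restricted to $Y$. Its dimension is $r(Y)=\dim\aff Y+1$, with $r(\emptyset)=0$. For $T=(\theta_1,\dots,\theta_h)\in(\R^{n+1})^h$, define
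\[
V(T)=e_{\theta_1}U+\dots+e_{\theta_h}U,\qquad f(Y,h)=\max_T\dim V(T),
\]
with $f(Y,0)=0$. Minors are analytic in $T$, so the maximum is attained for almost every $T$. Hence, with probability one, the rows of $K$ indexed by $Y$ have rank $f(Y,h)$ for every $Y\subset X$. No choice of centers and widths gives a larger rank.

The functions $\theta\mapsto\exp\langle\theta,\sigma\rangle$ with distinct $\sigma$ are linearly independent. In particular, the $e_\theta$ span $\R^Y$.

\section{Proposed criterion}\label{sec:crit}

\begin{definition}
The number $h^*(X)$ is the least $h$ with $f(X,h)=|X|$. The \emph{density} of an affine subspace $F$ is $|X\cap F|/(\dim F+1)$. The largest density, with $F=\R^n$ allowed, is denoted by $\rho(X)$.
\end{definition}

Since $f(S,h)\le h\,r(S)$ for every $S\subset X$, it follows that
\begin{equation}\label{eq:lower}
h^*(X)\ge\rho(X).
\end{equation}
By Edmonds' theorem~\cite{edmonds}, $\lceil\rho(X)\rceil$ is the least number of affinely independent sets that cover $X$.

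\begin{definition}
The set $X$ has \emph{margin} $C$ if every affine subspace of dimension $d$, $0\le d<n$, contains at most $\frac{d+1}{n+1}(|X|-C)$ points of $X$.
\end{definition}

By \eqref{eq:lower}, margin $-n$ is necessary for $h^*(X)=\lceil N/(n+1)\rceil$. The main theorem says that a margin depending only on $n$ is sufficient. Its proof needs two more definitions. The first measures the failure of full rank.

\begin{definition}
Let $\delta(Y,h)=|Y|-f(Y,h)$ and $\kappa(Y,h)=(n+1)h-f(Y,h)$. The pair $(Y,h)$ is \emph{deficient} if both numbers are positive.
\end{definition}

The second describes the inputs that a very narrow Gaussian selects.

\begin{definition}
A \emph{cost} is an affine function of $\hat x$. A sequence $(p_1,\dots,p_k)$ in $Y$ is a \emph{chain} of $Y$ if, for some cost $c$, each $p_i$ is the unique minimiser of $c$ on $Y\setminus\aff(p_1,\dots,p_{i-1})$. The chain is \emph{full} if $k=r(Y)$, and its points then form a \emph{greedy basis}. A \emph{fork} is a pair of chains $(P,u)$ and $(P,v)$, possibly for different costs, that have the same affine hull and differ only in their last points $u\ne v$. A fork is \emph{full} if its chains are full.
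\end{definition}

A chain survives small perturbations of its cost, so every chain extends to a full chain. A greedy basis $p_1,\dots,p_k$ is the unique affine basis in $Y$ of least total cost. Indeed, let $q_1,\dots,q_k$ be any affine basis in $Y$, sorted by cost. One of $q_1,\dots,q_i$ lies outside $\aff(p_1,\dots,p_{i-1})$, so
\begin{equation}\label{eq:greedy}
c(p_i)\le c(q_i),\qquad i=1,\dots,k,
\end{equation}
and equality for all $i$ gives $q_i=p_i$ by induction.

A \emph{face} of $Y$ is a set $G=Y\cap\{\ell=0\}$, where $\ell$ is affine and nonnegative on $Y$. Faces of faces are faces. Every chain of $G$ is a chain of $Y$, as is seen by adding a large multiple of $\ell$ to the cost.

\section{Approximation capabilities of the SLM and proposed algorithm}\label{sec:main}

The main theorem rests on six lemmas. Lemmas~\ref{lem:stat} and~\ref{lem:bound} bound $\delta+\kappa$ for a deficient pair in terms of $n$ alone. Lemma~\ref{lem:gain} shows that a full fork can be used to increase $\delta+\kappa$, at the price of a few inputs. Lemmas~\ref{lem:faces}--\ref{lem:exist} show that full forks can be produced in every large set. A deficient pair with enough margin could thus be driven past the bound.

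\subsection{Necessary lemmas on the rank}

The first lemma adapts the stationarity argument of \AA dlandsvik~\cite{adl} and Nenashev~\cite{nenashev}, in the form given in \cite[Lemma~3.2]{tbc}. Here the group acts by multiplication with $e_\theta$, and its invariant subspaces correspond to subsets of the inputs.

\begin{lemma}\label{lem:stat}
The increments $\Delta_k=f(Y,k)-f(Y,k-1)$ satisfy $r(Y)=\Delta_1\ge\Delta_2\ge\cdots$. If $\Delta_p=\Delta_{p+1}=s$, then there is a set $S\subset Y$ with $r(S)=s$ such that
\[
f(Y,k)=|Y\setminus S|+f(S,k)\quad(k\ge p-1),\qquad f(S,k)=ks\quad(k\le p+1).
\]
Moreover, $f(Y,k)=|Y|$ for all large $k$.
\end{lemma}

\begin{proof}
Multiplying $V(T)$ by $e_\theta$ translates every entry of $T$ by $\theta$. Hence $\dim(U+V(T))=f(Y,k+1)$ for almost every $T$ of length $k$, and so
\begin{equation}\label{eq:cap}
\dim(U\cap V(T))=r(Y)-\Delta_{k+1}.
\end{equation}
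The left side cannot decrease when $T$ is extended, which proves the first claim.

Suppose that $\Delta_p=\Delta_{p+1}=s$. By \eqref{eq:cap}, for almost every tuple of length $p$, the space $U\cap V(T)$ is unchanged when any one entry is deleted. Exchanging entries one at a time gives $U\cap V(T)=U\cap V(T')$ for almost every pair $T,T'$ of tuples of length $p-1$. By Fubini's theorem, there is a fixed space $W$ with $U\cap V(T)=W$ for almost every $T$ of length $p-1$.

Translating $T$ shows that, for each $\theta$, also $e_\theta W\subset V(T)$ for almost every $T$. The spaces $e_\theta W$ span the coordinate subspace $\R^J$, where $J$ is the union of the supports of the elements of $W$, and finitely many of them suffice. Thus $\R^J\subset V(T)$ for almost every $T$ of length at least $p-1$. With $S=Y\setminus J$, this gives the first formula.

Take such a $T$ of length $p-1$ with $U\cap V(T)=W$. If an element of $U$ agrees on $S$ with an element of $V(T)$, then it lies in $V(T)$, hence in $W$, and so it vanishes on $S$. By \eqref{eq:cap} applied to $S$, the $p$-th increment of $S$ equals $r(S)$. By the first formula, its $p$-th and $(p+1)$-th increments equal $s$. Hence $r(S)=s$, and monotonicity gives the second formula.

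The increments are eventually zero, and $s=0$ forces $S=\emptyset$. This proves the last claim.
\end{proof}

\begin{lemma}\label{lem:bound}
If $Y$ has margin $0$ and $(Y,h)$ is deficient, then
\[
\delta(Y,h)+\kappa(Y,h)\le\binom n2+1.
\]
\end{lemma}

\begin{proof}
Suppose that $\Delta_p=\Delta_{p+1}=s$ with $1\le s\le n$, and take $S$ from Lemma~\ref{lem:stat}. Then $|S|\ge(p+1)s$, while $f(Y,p)\le(n+1)p$ gives $|Y\setminus S|\le p(n+1-s)$. Hence $|S|>s|Y|/(n+1)$, contrary to the margin. So each of the values $1,\dots,n$ occurs at most once among the increments.

Now $\kappa=\sum_{k\le h}(n+1-\Delta_k)$ and $\delta=\sum_{k>h}\Delta_k$. Both are positive, so $t=\Delta_{h+1}$ satisfies $1\le t<\Delta_h\le n$. Therefore
\[
\delta+\kappa\le\binom{t+1}2+\binom{n-t+1}2.
\]
The right side is convex in $t$, and it equals $\binom n2+1$ at $t=1$ and at $t=n-1$.
\end{proof}

Part (a) of the next lemma is the leading-term argument behind \cite{draisma,laface}. Part (b) is the step that makes an exact count possible. In~\cite{abgo} the corresponding role is played by the differential Horace method.

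\begin{lemma}\label{lem:gain}
Let $\aff Y=\R^n$ and let $(Y,h)$ be deficient.
\begin{enumerate}
\item[(a)] If $B$ is a greedy basis of $Y$, then passing to $(Y\setminus B,h-1)$ decreases neither $\delta$ nor $\kappa$.
\item[(b)] If $Y$ has a full fork, then there is a set $Y'\subset Y$ with $|Y\setminus Y'|\le n+2$ such that passing to $(Y',h-1)$ decreases neither $\delta$ nor $\kappa$, and increases at least one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $h\ge1$, since $\kappa>0$. Put $\varphi=f(Y,h)-(n+1)$.

(a) It has to be shown that $f(Y\setminus B,h-1)\le\varphi$. For $h-1$ local models, fix a nonzero minor of order $f(Y\setminus B,h-1)$ with rows in $Y\setminus B$. Add the rows of $B$ and the $n+1$ columns of a new local model with weight $e_\theta$. By Laplace expansion along the new columns, the enlarged minor is a linear combination of the functions $\exp\langle\theta,\sum_{x\in B'}\hat x\rangle$, where $B'$ runs over affine bases. Since $B$ is the unique cheapest basis for some cost, no other basis has the same exponent. The coefficient that belongs to $B$ is, up to sign, the fixed minor times the determinant of the vectors $(x,1)$, $x\in B$. It is nonzero, so the enlarged minor is nonzero for some $\theta$.

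(b) Let the fork be $(P,u),(P,v)$, and put $Y_0=Y\setminus(P\cup\{u,v\})$. By (a),
\[
f(Y_0\cup\{u\},h-1)\le\varphi,\qquad f(Y_0\cup\{v\},h-1)\le\varphi.
\]
If $f(Y_0,h-1)\le\varphi-1$, take $Y'=Y_0$. As $|Y'|=|Y|-n-2$, the number $\delta$ does not decrease, and $\kappa$ increases. Otherwise $f(Y_0,h-1)=\varphi$. For almost all parameters, the rows of $u$ and $v$ then both lie in the span of the rows of $Y_0$. So $Y'=Y_0\cup\{u,v\}$ has $f(Y',h-1)=\varphi$. As $|Y'|=|Y|-n$, the number $\delta$ increases by one, and $\kappa$ is unchanged.
\end{proof}

\subsection{Necessary lemmas on the inputs}

\begin{lemma}\label{lem:faces}
If $Y$ has no full fork, then $Y\cap\aff P$ is a face of $Y$ for every chain $P$, and $Y$ has no fork at all.
\end{lemma}

\begin{proof}
The \emph{height} of a chain $(P,u)$ is the affine function $\ell$ on $\aff(P,u)$ with $\ell=0$ on $P$ and $\ell(u)=1$. Call the chain \emph{low} if the values of $\ell$ on $Y\cap\aff(P,u)$ lie in $\{0\}\cup[1,\infty)$. Chains of length one are low.

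\emph{Step 1: full chains are low.} Let $(P,u)$ be a full chain with cost $c$ and height $\ell$, and let $p$ be the last point of $P$. The sequence $P$ is a chain for $c+t\ell$ exactly when
\[
c(y)+t\ell(y)>c(p)\quad\text{for all }y\in Y\text{ with }\ell(y)\ne0.
\]
These $t$ form an open interval $I$ containing $0$. For each $t\in I$, the point $u$ minimises $c+t\ell$ on $Y\setminus\aff P$, since otherwise a small perturbation would give a full fork. If $\ell$ had a negative value on $Y$, then $I$ would have a finite right endpoint. Near it, the cost of some point of $Y\setminus\aff P$ would approach $c(p)<c(u)$, a contradiction. So $\ell\ge0$ on $Y$ and $[0,\infty)\subset I$. Letting $t\to\infty$ gives $\ell\ge1$ on $Y\setminus\aff P$.

\emph{Step 2: an exchange.} Let $(P,p)$ be a chain of a set $G$, with cost $c$. Suppose that its hull is a hyperplane $\{\ell=0\}$ of $\aff G$, with $\ell\ge0$ on $G$. A cost can take arbitrary values at three distinct points, because no three points $\hat x$ are collinear. After a small perturbation of $c$, the ratios
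\[
\frac{c(y)-c(p)}{\ell(y)},\qquad y\in G,\ \ell(y)>0,
\]
are therefore distinct. Let the smallest be $t$, attained at $q$. For the cost $c-t\ell$, the sequence $P$ is still a chain, and $p,q$ are the only minimisers on $G\setminus\aff P$. So, for small $\epsilon>0$, the sequence $(P,p,q)$ is a full chain of $G$ for $c-(t-\epsilon)\ell$, and $(P,q,p)$ is one for $c-(t+\epsilon)\ell$.

\emph{Step 3: all chains are low.} Suppose that all full chains of a face $G$ are low, and let $(Q,u)$ be one of them, with $Q$ nonempty. Then $G'=G\cap\aff Q$ is a face. Any full chain $(P,p)$ of $G'$ is a chain of $G$, so Step 2 gives a full chain $(P,q,p)$ of $G$. Its height restricts to the height of $(P,p)$, which is therefore low. Starting from $G=Y$, downward induction shows that every chain $P$ of $Y$ is low and that $Y\cap\aff P$ is a face.

\emph{Step 4: there is no fork.} A fork has length at least two. Let $(P,p,u),(P,p,v)$ be a shortest one, let $G$ be the face cut out by its hull, and let $\ell$ be the height of $(P,p,u)$. Both chains are low, so $\ell(v)\ge1$ and $1/\ell(v)\ge1$. Thus $\ell(v)=1$.

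Apply Step 2 in $G$ to $(P,p)$, using a cost $c$ of the chain $(P,p,u)$. The resulting chain $(P,p,q)$ is low, so in the same way $\ell(q)=1$. Subtracting a multiple of $\ell$ from $c$ then does not change the order of $q$ and $u$, which forces $q=u$. Hence $(P,u,p)$ is a chain, and by symmetry so is $(P,v,p)$.

If $\ell'$ is the height of $(P,u,p)$, then the height of $(P,v,p)$ is $\ell'-\ell'(v)\ell$. Evaluating the first at $v$ and the second at $u$ gives $\ell'(v)\ge0$ and $-\ell'(v)\ge0$. So $v\in\aff(P,u)$, and $(P,u),(P,v)$ is a shorter fork. This is a contradiction.
\end{proof}

Call $a\in\R^n$ \emph{regular} if it lies on no perpendicular bisector of two points of $Y$. For regular $a$, let $B(a)$ be the greedy basis for the cost $\|x-a\|^2$.

\begin{lemma}\label{lem:reflect}
Suppose that $Y$ is nonempty and has no fork. Let $A\subset Y$ contain some $B(a)$, and suppose that $\tau(A)\cap Y\subset A$ for every hyperplane reflection $\tau$ that exchanges two distinct points of $A$. Then $A=Y$. In particular, $Y$ lies on a sphere.
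\end{lemma}

\begin{proof}
The basis $B(a)$ is constant on each chamber of the arrangement of bisectors. Consider two adjacent chambers, with full chains $(p_i)$ and $(p_i')$. Choose a point $a_0$ of their common wall that lies on only one hyperplane of the arrangement, and let $\tau$ be the reflection in that hyperplane. Put $c(x)=\|x-a_0\|^2$. Two distinct points of $Y$ have equal cost only if $\tau$ exchanges them. Letting $a\to a_0$ from both sides in \eqref{eq:greedy} gives $c(p_i)=c(p_i')$, so $p_i'\in\{p_i,\tau(p_i)\}$ for all $i$.

Suppose that the chains differ, first at position $k$. Then $p_k$ and $p_k'=\tau(p_k)$ are the only minimisers of $c$ on $Y\setminus\aff(p_1,\dots,p_{k-1})$. Since there is no fork, $p_k'\notin\aff(p_1,\dots,p_k)$, and therefore $p_{k+1}=p_k'$. So $\tau$ exchanges two points of the first chain. It follows that if the first chain lies in $A$, then so does the second.

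Any two chambers are joined by a sequence of adjacent chambers, so every $B(a)$ lies in $A$. Each $y\in Y$ belongs to $B(a)$ for regular $a$ close to $y$. Hence $A=Y$.

For the last claim, let $A$ be the intersection of $Y$ with a sphere through some $B(a)$. A reflection that exchanges two points of a sphere maps that sphere to itself.
\end{proof}

Large sets without forks do exist, for example regular polygons. The last lemma shows that this property cannot survive repeated deletion of greedy bases.

\begin{lemma}\label{lem:exist}
There is an integer $M=M(n)$, nondecreasing in $n$, with the following property. Every finite $Y\subset\R^n$ with $|Y|\ge M$ can be turned into a set with a full fork by at most $M$ successive deletions of a greedy basis of the current set.
\end{lemma}

\begin{proof}
Call a set \emph{$j$-rigid} if no set obtained from it by at most $j$ such deletions has a fork. Every face $G$ of a $j$-rigid set $Y$ is $j$-rigid. Indeed, a greedy basis of $G$ has the form $B\cap G$ for a greedy basis $B$ of $Y$, the set $G\setminus B$ is a face of $Y\setminus B$, and a fork of a face is a fork of the whole set.

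By induction on $d$, numbers $M_d$ will be found such that every $M_d$-rigid set of affine dimension at most $d$ has fewer than $M_d$ points. By Lemma~\ref{lem:faces}, the number $M=M_n$ then has the required property. Take $M_0=2$, and for $d\ge1$ put
\[
\mu=M_{d-1},\qquad R=4^{5^n\mu+1},\qquad L=\mu(16R+1)^n,\qquad M_d=L+\mu.
\]
Suppose that $Y$ is $M_d$-rigid, has dimension at most $d$, and has at least $M_d$ points. Every set $Y'$ obtained from it by at most $L$ deletions is $\mu$-rigid and has the following property.
\begin{quote}
$(*)$ A closed ball that contains at least $\mu$ points of $Y'$ contains a greedy basis $B(a)$ of $Y'$.
\end{quote}
To see this, take a regular $a$ so close to the center that the points of $Y'$ in the ball are nearer to $a$ than the others. If some point $p_k$ of the resulting chain were outside the ball, all points of $Y'$ in the ball would lie in $\aff(p_1,\dots,p_{k-1})$. By Lemma~\ref{lem:faces} they would belong to a face of dimension less than $d$. That face is $\mu$-rigid, so it has fewer than $\mu$ points. This proves $(*)$.

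The class of costs is invariant under translation and scaling. So it may be assumed that the closed unit ball is a smallest ball containing at least $\mu$ points of $Y$. The ball of radius $4R$ about the origin is covered by $(16R+1)^n$ balls of radius $1/2$, so it contains fewer than $L$ points of $Y$. In particular, some point of $Y$ lies outside it.

Choose at most $5^n$ unit vectors $w$ such that every unit vector is within distance $1/2$ of one of them. Let $D_w$ be the closed ball with center $2Rw$ and radius $2R-2$. These balls avoid the unit ball and lie inside the ball of radius $4R$. They also cover the shell $4\le\|x\|\le R$. Indeed, if $t=\|x\|$ is in this range, then $\langle x,w\rangle\ge7t/8$ for some $w$, and
\[
\|x-2Rw\|^2\le t^2-\tfrac72Rt+4R^2\le4R^2-10R\le(2R-2)^2.
\]

As long as some $D_w$ contains at least $\mu$ of the remaining points, use $(*)$ to delete a greedy basis inside it. This stops after fewer than $L$ deletions, at a set $Y'$ with fewer than $5^n\mu$ points in the shell. Hence there is $j\in\{1,\dots,5^n\mu\}$ such that $Y'$ has no point with $4^j<\|x\|\le4^{j+1}$.

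Let $A=\{x\in Y':\|x\|\le4^j\}$. No point of the unit ball was deleted, so $A$ contains some $B(a)$ by $(*)$. A reflection $\tau$ that exchanges two points of $A$ fixes their midpoint, so $\|\tau(x)\|\le3\cdot4^j$ for $x\in A$. Thus $\tau(A)\cap Y'\subset A$, and Lemma~\ref{lem:reflect} gives $A=Y'$. But $Y'$ still has a point outside the ball of radius $4R$, a contradiction.
\end{proof}

\subsection{Improvement of the bound on the number of local models}

With $M(n)$ from Lemma~\ref{lem:exist}, define
\[
c_n=(n+2)\binom n2,\qquad C_n=\bigl((n+1)M(n)+n+2\bigr)\binom n2.
\]

\begin{thm}\label{thm:main}
Let $X$ be a set of $N$ distinct inputs in $\R^n$ with margin $C_n$. Then for every $h$, with probability one,
\[
\rank K=\min\{N,(n+1)h\}.
\]
In particular, with probability one, linear regression on a SLM with $\lceil N/(n+1)\rceil$ local models gives $E=0$ for all desired outputs, and no smaller number of local models does so.

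If no sphere contains more than $N-c_n$ inputs, then margin $c_n$ suffices.
\end{thm}

\begin{proof}
Let $C$ be $C_n$ or $c_n$, according to the case. The margin condition with $d=0$ gives $N-C>0$. Every subset of $X$ with at least $N-C$ points has margin $0$, and so its affine hull is $\R^n$.

Suppose that $(X,h)$ is deficient, so that $\delta+\kappa\ge2$. Starting from this pair, perform $\binom n2$ rounds of the following kind.

In the first case, delete at most $M(n)$ greedy bases to reach a set with a full fork, as in Lemma~\ref{lem:exist}. Apply Lemma~\ref{lem:gain}(a) at each deletion, and then apply Lemma~\ref{lem:gain}(b). A round removes at most $(n+1)M(n)+n+2$ points. So every set that occurs has at least $N-C$ points, and every round starts with at least $M(n)$ points, as the lemmas require.

In the second case, a round consists only of Lemma~\ref{lem:gain}(b), and removes at most $n+2$ points. Each round starts with more than $N-c_n$ points, which do not lie on a sphere. They have a full fork by Lemmas~\ref{lem:faces} and~\ref{lem:reflect}.

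In both cases the pair stays deficient, and each round increases $\delta+\kappa$. The final set has margin $0$, and the final pair has $\delta+\kappa\ge\binom n2+2$. This contradicts Lemma~\ref{lem:bound}.
\end{proof}

Thus, for fixed $\epsilon>0$ and all $N\ge C_n/\epsilon$, it suffices that each affine subspace of dimension $d<n$ carries at most a fraction $(1-\epsilon)\frac{d+1}{n+1}$ of the inputs. The second part of the theorem already applies to small structured sets.

\begin{cor}\label{cor:grid}
The conclusion of Theorem~\ref{thm:main} holds for every grid $X=A_1\times\dots\times A_n$ with all $|A_i|\ge3$ and $N\ge3c_n$. The last condition holds whenever $N\ge108$.
\end{cor}

\begin{proof}
A sphere meets a line in at most two points, so it contains at most $2N/3\le N-c_n$ inputs. On an affine subspace of dimension $d<n$, some $d$ coordinates determine the others. So the subspace contains at most $3^{d-n}N\le\frac{d+1}{n+1}\cdot\frac{2N}3$ inputs. Finally, $3c_n\le108$ for $n\le4$, and $3c_n\le3^n\le N$ for $n\ge5$.
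\end{proof}

The next theorem makes no assumption on the inputs.

\begin{thm}\label{thm:all}
Every nonempty finite $X\subset\R^n$ satisfies
\[
\rho(X)\le h^*(X)\le\rho(X)+\frac n2.
\]
If the density of one affine subspace exceeds that of every other by more than $C_n+n/2$, then $h^*(X)=\lceil\rho(X)\rceil$.
\end{thm}

\begin{proof}
The lower bound is \eqref{eq:lower}. Write $H=h^*(X)$, and let $\Delta_k$ be the increments of $X$. Let $p\le H$ be the largest index such that $p=1$ or $\Delta_{p-1}=\Delta_p$, and put $s=\Delta_p\ge1$. There is a set $S\subset X$ with
\[
r(S)=s,\qquad f(S,p)=ps,\qquad f(X,k)=|X\setminus S|+f(S,k)\quad(k\ge p).
\]
For $p=1$ take $S=X$, and otherwise use Lemma~\ref{lem:stat}. Put $q=H-p$. Since $\Delta_p>\dots>\Delta_H\ge1$, it follows that $|S|\ge ps+q(q+1)/2$. Hence
\[
H-\frac{|S|}s\le q-\frac{q(q+1)}{2s}=\frac{s-1}2-\frac{(s-q)(s-q-1)}{2s}\le\frac n2.
\]
So $\aff S$ has density at least $H-n/2$, which proves the upper bound.

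Now let $F$ be a subspace as in the second claim, of dimension $d$. Since $H\ge\rho(X)$, the last inequality forces $\aff S=F$. Also $h^*(S)\ge p$, so the formula for $f(X,k)$ gives $H\le h^*(S)\le h^*(X\cap F)$. If $d=0$ this finishes the proof. Otherwise, identify $F$ isometrically with $\R^d$. Up to positive constants, the restrictions of the $e_\theta$ are exactly the corresponding functions on $\R^d$. In $F$, the set $X\cap F$ has margin $C_d$, because $C_d\le C_n$. Theorem~\ref{thm:main} gives $h^*(X\cap F)=\lceil\rho(X)\rceil$.
\end{proof}

The term $n/2$ cannot be improved much, however large $N$ is. The construction below uses the rotational freedom that is familiar from factor analysis and low-rank matrix completion.

\begin{thm}\label{thm:sharp}
For all integers $n\ge3$ and $w\ge1$, there is a set $X\subset\R^n$ with $\rho(X)=N/(n+1)=w+n/2-1$ and
\[
h^*(X)>\rho(X)+\frac n2+2-2\sqrt{n+1}.
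\]
In particular, for even $n\ge8$, margin $0$ does not suffice in Theorem~\ref{thm:main}, even for arbitrarily large $N$.
\end{thm}

\begin{proof}
Put $k=n-1$ and $\rho_0=w+(k-1)/2$. Write points as $(u,s)\in\R^k\times\R$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors of $\R^k$. With $s$ an integer, let $X$ consist of the points
\begin{align*}
&(0,s),&&1\le s\le2\rho_0,\\
&(\mathbf e_l,s),&&1\le l\le k,\ 1\le s\le w,\\
&(\mathbf e_l+\mathbf e_{l'},0),&&1\le l<l'\le k.
\end{align*}
Then $N=2\rho_0+kw+\binom k2=(n+1)\rho_0$.

Let $S\subset X$, let $S_0=S\cap\{u=0\}$, and let the $u$-parts of $S$ span a linear space of dimension $t$. Then $r(S)\ge r(S_0)+t$ and $|S_0|\le\rho_0r(S_0)$. Some $t$ coordinates determine a vector of that space. So at most $t+\binom t2$ different nonzero $u$-parts occur, and at most $t$ of them are unit vectors. Hence $|S\setminus S_0|\le wt+\binom t2\le\rho_0t$. This shows that $\rho(X)=\rho_0$.

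Take $h=w+j$ with $0\le j\le k$. On $X$ the coordinates of $u$ are $0$ or $1$, so
\[
e_{\theta_i}(u,s)=\gamma_i(s)\prod_l\eta_{il}^{u_l},\qquad\gamma_i(0)=1,\quad\eta_{il}>0.
\]
Write $\gamma(s)=(\gamma_i(s))_i$ and $\eta_l=(\eta_{il})_i$, as vectors in $\R^h$. For $\xi_1,\dots,\xi_k\in\R^h$, the function $\sum_{i,l}(\xi_{il}/\eta_{il})\,u_l\,e_{\theta_i}$ takes the values
\[
0,\qquad\langle\xi_l,\gamma(s)\rangle,\qquad\langle\xi_l,\eta_{l'}\rangle+\langle\xi_{l'},\eta_l\rangle
\]
at the three kinds of points. Restrict the $\xi_l$ to a $j$-dimensional space $W$ orthogonal to $\gamma(1),\dots,\gamma(w)$, and let $\bar\eta_l$ be the orthogonal projection of $\eta_l$ onto $W$. All values vanish if $\xi_l=\Omega\bar\eta_l$, with $\Omega$ a skew-symmetric map of $W$. If the $\bar\eta_l$ span $W$, this gives a solution space of dimension $\binom j2$. Spanning tuples are dense in $W^k$, and the dimension of a kernel cannot drop in a limit, so the solution space always has at least this dimension. Therefore
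\[
f(X,h)\le(n+1)h-\binom j2.
\]

Choose $j=n+1-q$ with $q=\lceil2\sqrt{n+1}\rceil$. Then $0\le j\le k$, and
\[
(n+1)h-\binom j2-N=\frac{4(n+1)-q^2-q}2<0.
\]
So $h^*(X)\ge w+j+1=\rho_0+n/2+3-q$, and $q<2\sqrt{n+1}+1$ gives the stated bound. Finally, $\rho(X)=N/(n+1)$ means that $X$ has margin $0$. For even $n\ge8$, this ratio is an integer smaller than $h^*(X)$.
\end{proof}

\subsection{Proposed algorithm}

Neither the margin nor the density has to be computed in order to train a SLM of minimal size.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{enumerate}
\item Start without local models.
\item Independently draw a center and a width from a joint density, and append the corresponding $n+1$ columns to $K$. Repeat until $\rank K=N$.
\item Compute the parameters $\alpha_i,\beta_i$ by linear regression.
\end{enumerate}}}
\end{center}

With probability one, this procedure stops at exactly $h^*(X)$ local models. That number is at most $\rho(X)+n/2$, and it equals $\lceil N/(n+1)\rceil$ under the conditions of Theorem~\ref{thm:main}.

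\section{Interpretation of the results}\label{sec:int}

\subsection{RBF interpretation}

Radial Basis Function (RBF) networks often use one width $b$ for all nodes. Theorem~\ref{thm:main} fails for that choice, because of a classical defective Segre--Veronese surface. Let $X=\{0,1,2\}\times\{0,\dots,2k\}$ and $h=2k+1=N/3$. The margin of $X$ tends to infinity with $k$. After scaling rows and columns, the blocks of $K$ are $t_i^x[x^T\ 1]$, where $t_i=(e^{2ba_{i1}},e^{2ba_{i2}})$ and $t^x$ denotes a monomial.

The polynomials of degree at most $1$ in the first variable and at most $k$ in the second form a space of dimension $h+1$. So some nonzero $\Psi$ among them vanishes at all $t_i$. Then $\Psi^2$ and its gradient vanish at all $t_i$, and the coefficients of $\Psi^2$ give a linear relation between the rows of $K$. Hence $K$ is singular for all centers. With random widths and $k\ge2$, it is invertible with probability one by Corollary~\ref{cor:grid}.

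\subsection{TSM interpretation}

A SLM is an unnormalised Takagi--Sugeno model (TSM) with product conjunction and membership functions $e^{-b_i(x_l-a_{il})^2}$, as explained in~\cite{bliek}. Theorems~\ref{thm:main}--\ref{thm:sharp} therefore hold for such fuzzy models, with $h$ the number of rules. Since $f(X,h)$ is the largest rank over all centers and widths, no fixed set of premises of this form can fit all desired outputs with fewer rules than a random set needs.

\section{Conclusions}\label{sec:concl}

A SLM interpolates with exactly $\lceil N/(n+1)\rceil$ local models under a counting condition on affine subspaces, and this condition is necessary up to a margin that does not depend on $N$. For all other inputs, the densest affine subspace determines the number of local models up to $n/2$, and the coefficient $1/2$ is optimal.

The margin is cubic in $n$ unless almost all inputs lie on one sphere. In that remaining case, the value obtained from Lemma~\ref{lem:exist} is a tower of exponentials, and it is left open whether a polynomial margin suffices. The results concern exact rank, and give no bound on the condition number of $K$.

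\end{document}
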